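# Global Minimization of Sums of Sinusoids: Polynomial Time for Four Terms, NP-Hardness for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covering method based on termwise linear lower bounding functions (LLBF's) can need a number of steps proportional to the number of periods of a sum of sinusoids. This number is exponential in the length of the data. We determine how many terms can be handled in polynomial time when the data and the accuracy ε are rationals written in binary. For at most four sinusoids on an arbitrary interval, an ε-global minimizer can be found in polynomial time. For five the problem is NP-hard, even with integer data, zero phases and ε = 1. For minimization over $R^n$, with $n$ fixed and frequency vectors spanning $R^n$, the threshold lies between $n+3$ and $n+4$ terms. Finally, for each fixed number $k$ of univariate terms, an LLBF algorithm in the space of phases has expected running time $\sigma^{-2k}$ times a polynomial when the complex amplitudes receive random relative perturbations of size $\sigma$.

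**Key words:** univariate global optimization, linear lower bounding functions, sums of sinusoids, integer programming, computational complexity.

## 1. Introduction

Sums of sinusoids are standard multiextremal problems in univariate global optimization. Given rational data, we wish to minimize

$$f(x)=\sum_{j=1}^k a_j\cos(\omega_jx+\varphi_j),\qquad x_0\le x\le x_1. \tag{1.1}$$

An *ε-global minimizer* is a feasible rational $x$ with $f(x)\le\min f+\epsilon$. Running time is measured in the total binary length $L$ of the data and of $\epsilon$. Sines may replace cosines, since phases can be rounded.

Wang and Chang [15] construct LLBF's for factorable functions, with the sine as their worked example. Their test set includes a sum of two sines and a sum of five. Their guiding question is how to cover the feasible region efficiently.

Termwise bounds face an obstacle here. Consider $\cos x+\cos((2+T^{-2})x)$ on $[0,T]$ with $T\ge8$. This function is at least $-5/4$. A linear function below a cosine is at most $-1$ between any two troughs. A sum of termwise LLBF's on a subinterval is therefore at most $-2$, except within $2\pi$ of the ends. For $\epsilon<3/4$ it discards a length of at most $4\pi$, so order $T$ such bounds are needed, although $L=O(\log T)$.

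We show that this obstacle can be overcome for every sum of four terms, and that five terms are NP-hard. We also show that, for any fixed number of terms, hardness does not survive random perturbation of the complex amplitudes.

The closest hardness results known to us let the number of terms grow. Plaisted [12] proved NP-hardness of detecting a root of modulus one of a sparse polynomial. Bell, Delvenne, Jungers and Blondel [4, Theorem 15] proved NP-hardness of the nonnegativity problem for sums of sinusoids. On the positive side, Neuwirth [10] analyzed the maximum modulus of a trigonometric trinomial, which is a special sum of three sinusoids. Bacik, Ouaknine and Worrell [1] detect zeros of fixed-order integer recurrences in an exponentially long range in randomized polynomial time. Their $p$-adic method concerns equations rather than inequalities.

Several ideas are borrowed. Odlyzko and te Riele [11] used lattices to find large values of cosine sums. Our search follows Lenstra's flatness recursion [8]. Dividing a nonconvex planar set by lines appears in the integer minimization of cubics by Del Pia, Hildebrand, Weismantel and Zemmer [5]. The hardness proof starts from the quadratic congruences of Manders and Adleman [9], which also underlie the hardness of quartic integer minimization in the plane. The main new ingredient is an identity showing that a sum of cosines restricted to one hyperplane has no long, thin, curved valley.

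Section 2 proves this geometric fact. Section 3 develops the polynomial algorithm, and Section 4 proves hardness. Section 5 presents the LLBF algorithm for any fixed $k$. Section 6 discusses limitations.

## 2. Piecewise Linear Descent on a Hyperplane

In this section $k$ is fixed, and constants depend only on $k$. Let

$$\Psi(\theta)=\sum_{j=1}^k a_j(1-\cos\theta_j),\qquad a_j>0 .$$

### 2.1. AN IDENTITY FOR VALLEYS

Minimizing $\Psi$ on a hyperplane, with one coordinate held at the value $t$, leads to equations of the form

$$a_j\sin\gamma_j(t)=\lambda(t)\mu_j,\qquad \sum_j\mu_j\gamma_j(t)=t+c. \tag{2.1}$$

Here $j$ ranges over the coordinates being optimized.

LEMMA 2.1. *Let smooth functions $\gamma_j,\lambda$ satisfy (2.1). Put $q_j=a_j\cos\gamma_j$, $u=\lambda+a_1\sin t$ and $r=u''+u$. Wherever $\lambda\ne0$,*

$$3\sum_jq_j(\gamma_j'')^2=\frac{\lambda'}{\lambda}\,r-r'. \tag{2.2}$$

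*Proof.* Differentiating (2.1) gives $\sum\mu_j\gamma_j'=1$, $\sum\mu_j\gamma_j''=0$ and

$$q_j\gamma_j'=\lambda'\mu_j,\qquad q_j\gamma_j''=\mu_j\big(\lambda''+\lambda(\gamma_j')^2\big). \tag{2.3}$$

Let $S=\sum\mu_j(\gamma_j')^3$. Multiply the second equation of (2.3) by $\gamma_j'$ and sum. By the first equation the left side vanishes, so $\lambda''=-\lambda S$. Multiplying instead by $\gamma_j''$ and summing gives $3\sum q_j(\gamma_j'')^2=\lambda S'$. Since $r=\lambda''+\lambda$, we have $S=1-r/\lambda$, and (2.2) follows. ∎

Below, $u$ is the slope of $\Psi$ along the valley. Thus (2.2) bounds the bending of the valley in terms of its slope and the derivatives of that slope.

### 2.2. CONSTRUCTION OF THE PATH

LEMMA 2.2. *Let $N\ge2$ and $2^{-N}\le a_j\le2^N$. Let*

$$X=\Big\{\theta\in[-\pi,\pi]^k:\ \sum_j\mu_j\theta_j=c\Big\},$$

*where $c$ is real and the $\mu_j$ are integers with $|\mu_j|\le2^N$. There is a set of $O(1)$ points of $X$, called terminals, with the following property. Every $p\in X$ is joined to a terminal by a polygonal path in $X$ with $O(N^2)$ links, along which $\Psi\le\Psi(p)+2^{-N}$.*

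*Proof.* Let $\eta=2^{-C_0N}$, where $C_0$ is a large constant. Cut $[-\pi,\pi]$ at $\pm(\pi/2-\eta)$. On the *inner* interval $\cos\theta\ge\eta/2$, and on the two *outer* intervals $\cos\theta\le\eta$.

A *face* is a nonempty subset of $X$ obtained by fixing some coordinates at endpoints of these intervals and confining each remaining, *free*, coordinate to one closed interval. Faces are convex, and there are $O(1)$ of them.

From any point of a face $F$ we construct a path in $F$ with $O(N^2)$ links. It ends at a terminal, or at a point where a free coordinate is at an endpoint of its interval. Along it, $\Psi$ exceeds its initial value by at most $2^{O(N)}\eta$, with the implied constant independent of $C_0$. Joining at most $k+1$ such paths proves the lemma.

*Case 1. Some nonzero $v$ with $\mu^Tv=0$ is supported on the free outer coordinates.*

The function $\Psi-\frac\eta2\sum a_j\theta_j^2$ is concave along $v$ in $F$. It is therefore nonincreasing in one of the two directions. Move that way until a coordinate reaches an endpoint.

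In the remaining cases there is at most one free outer coordinate, and its coefficient $\mu_j$ is nonzero.

*Case 2. There is no free outer coordinate, or all free inner coordinates have $\mu_j=0$.*

Only inner coordinates vary on $F$, so $\Psi$ is convex there. Declare one minimizer on $F$ a terminal and move straight to it.

*Case 3. There is one free outer coordinate, say $\theta_1=t$, and some free inner coordinate has $\mu_j\ne0$.*

Divide the constraint by $-\mu_1$. With new constants it reads $\sum\mu_j\theta_j=t+c$, summed over the free inner coordinates. The nonzero $|\mu_j|$ lie in $[2^{-N},2^N]$.

Keeping $t$ fixed, move straight to the minimizer of $\Psi$ on that section of $F$. By convexity, $\Psi$ does not increase. If an inner coordinate is now at an endpoint, we are done. Otherwise the Lagrange conditions (2.1) hold.

In (2.1) we have $\gamma_j=\arcsin(\lambda\mu_j/a_j)$ and $dt/d\lambda=\sum\mu_j^2/q_j>0$. The solutions in $F$ thus form one analytic arc $\gamma(t)$ over a closed interval. The numbers $\mu_j\gamma_j'$ are nonnegative with sum one, and $\gamma_j=0$ if $\mu_j=0$. Hence $|\gamma_j'|\le2^N$. Put

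$$h(t)=\Psi(\gamma(t)),\qquad u=h'=\lambda+a_1\sin t .$$

Both $|\lambda|$ and $|u|$ are at most $2^{O(N)}$.

These functions and their derivatives are definable, uniformly in the parameters, in the real field with the sine restricted to $[-\pi,\pi]$. That structure is o-minimal [6]. In such a structure the members of a definable family of subsets of $R$ have a uniformly bounded number of components [7]. We may therefore split the arc into $O(1)$ pieces on which each of $u,u',u'',u''',\lambda,\lambda'$ is monotone and does not change sign. Each $q_j$ is then monotone as well. Declare the ends of the pieces terminals.

We follow the current piece to its end, in a direction in which $h$ does not increase, and replace it by chords.

Cut its parameter range into $O(N)$ intervals $I$ on which

- every $q_j$ varies by at most a factor 2;
- each of $|\lambda|$ and $|u|$ either varies by at most a factor 2 or stays at most $\eta$.

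If $|\lambda|\le\eta$ on $I$, then (2.1) shows that $I$ has length $2^{O(N)}\eta$. Any interval this short can be crossed by one chord, on which $\Psi$ changes by at most $2^{O(N)}\eta$.

For any other $I$, let $U=\max_I|u|$, and let $d(t)$ be the distance from $t$ to the ends of $I$. If $g,g',\dots,g^{(i)}$ are monotone without sign change on $I$, then

$$|g^{(i)}(t)|\le C_i\,d(t)^{-i}\max_I|g|.$$

To see this, integrate $g^{(i)}$ over a length $d(t)/2$ on the side where its modulus does not decrease, and use induction. Apply this bound to $u$ and $\lambda$. Since $d\le\pi$, Lemma 2.1 gives

$$\sum_jq_j(\gamma_j'')^2\le C\,U\,d(t)^{-3}. \tag{2.4}$$

Cross a length $\eta$ at each end of $I$ by a single chord. Divide the rest into $O(N)$ intervals $J$, each of length $\ell\le c_0\min_Jd$, where $c_0$ is a small constant.

Let $t_0$ be the starting end of $J$, and write the chord over $J$ as $\gamma(t)+e(t)$. The vector $e$ is supported on the free inner coordinates, and

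$$\sum_j\mu_je_j=0,\qquad |e_j(t)|\le\ell\,|t-t_0|\max_J|\gamma_j''|.$$

By (2.1), the linear term in the expansion of $\Psi(\gamma+e)$ vanishes. Each coordinate of the chord stays in $\gamma_j(J)$, where $a_j\cos\theta_j\le2\min_Jq_j$. Taylor's formula and (2.4) give

$$\Psi(\gamma(t)+e(t))-h(t)\le\sum_j(\min_Jq_j)\,e_j(t)^2\le kCc_0^3\,U|t-t_0|\le\tfrac12U|t-t_0| .$$

If $|u|\ge U/2$ on $I$, the decrease of $h$ absorbs this error, so $\Psi\le h(t_0)$ on the chord. Otherwise $U\le\eta$, and $\Psi\le h(t_0)+\pi\eta$.

All vertices lie on the arc, along which $h$ does not increase, so the errors do not accumulate. The path has $O(N^2)$ links. ∎

The algorithm will never compute these paths. Their existence bounds its running time.

## 3. A Global Optimization Algorithm for Four Sinusoids

We use two standard results.

**(A)** Consider first-order formulas over the reals with a fixed number of variables and densely encoded rational polynomials. Quantifier elimination, selection of algebraic sample points, and cylindrical decomposition with descriptions of the cells take polynomial time [2, Chapters 11 and 14].

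**(B)** Fix the ambient dimension. Let $E$ be a rational affine subspace of positive dimension containing integer points, and let $K\subset E$ be a rational polytope. In polynomial time one can find either an integer point of $K$, or a nonconstant affine function $w$ on $E$ that is integral at the integer points of $E$ and varies by $O(1)$ on $K$. Mixed-integer linear programs with a fixed number of variables are also solvable in polynomial time. See [8] and [13, Section 18.4].

Distances are taken in the maximum norm.

### 3.1. REDUCTION TO INTEGER POINTS

Remove constant terms, adjust signs and phases, and round $\omega_j/2\pi$ and the phases to rationals. Up to an additive constant and an error $\epsilon/4$, we obtain

$$f(x)=\Phi(\omega x+\varphi),\qquad \Phi(\theta)=\sum_ja_j(1-\cos2\pi\theta_j), \tag{3.1}$$

with rational data of polynomial length, $a_j>0$ and $\omega_1\ge\omega_j>0$. It suffices to solve (3.1) with accuracy $\epsilon/2$. Splitting a term if necessary, we assume $k=4$.

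On an interval of length at most $2/\omega_1$, a Taylor polynomial and (A) minimize $f$ in polynomial time. We call this a *local search*.

For integral $M$, call $\{x:|\omega_1x+\varphi_1-M|\le1/2\}$ period $M$. Let $M_0,\dots,M_1$ be the periods contained in $[x_0,x_1]$, and let $D$ be their union. Local searches handle the rest of the interval, so it remains to minimize over $D$.

Let $B=[-\frac12,\frac12]^4$ and $W=\{m\in R^4:M_0\le m_1\le M_1\}$. For rational $z>0$ define

$$Z(z)=\{\omega x+\varphi-\theta:\ x\in R,\ \theta\in B,\ \Phi(\theta)\le z\},\qquad Z_z=Z(z)\cap W. \tag{3.2}$$

The set $Z_z$ is compact, and it contains an integer point exactly when $\min_Df\le z$. The set $Z(z)$ is invariant under translation along $\omega$. It is also star-shaped about every point of the *axis* $\varphi+R\omega$, because $\Phi(s\theta)\le\Phi(\theta)$ for $\theta\in B$ and $0\le s\le1$.

Fix a rational $\delta\in(0,1/2)$. Call a point *admissible* if it lies within $\delta$ of $Z_{z+\delta}$. If $m$ is admissible and integral, then some $x\in D$ satisfies

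$$|\omega_1x+\varphi_1-m_1|\le1,\qquad f(x)\le z+\Big(1+2\pi\sum_ja_j\Big)\delta. \tag{3.3}$$

Lenstra's recursion needs convex sets. We supply polytopes of admissible points whose bounded enlargements cover the integer points of $Z_z$. In the next two lemmas, the input includes $z$, $\delta$ and the given subspace.

### 3.2. COVERS OF PLANAR SECTIONS

LEMMA 3.1. *For a rational plane $P$, one can compute in polynomial time rational convex polygons $K\subset P$ such that every point of each $K$ lies within $\delta$ of $Z_{z+\delta}\cap P$, and the sets $K+(K-K)$ cover $Z_z\cap P$.*

*Proof.* Choose rational affine coordinates $(s,t)$ on $P$, with $s=m_1$ if $m_1$ is not constant there. Then $P\cap W$ is a union of vertical lines. Choose a rational $\rho>0$ of polynomial length such that distance $2\rho$ in these coordinates implies distance at most $\delta$ in $R^4$.

Approximate $\Phi$ on $B$ within $\delta/8$ by a rational polynomial. Use it in (3.2) with levels $z+\delta/8$ and $z+7\delta/8$, and intersect with $P\cap W$. This gives compact semialgebraic sets $Y,Y'$ with

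$$Z_z\cap P\subset Y\subset Z_{z+\delta/4}\cap P,\qquad Z_{z+3\delta/4}\cap P\subset Y'\subset Z_{z+\delta}\cap P. \tag{3.4}$$

By (A), compute a set $\Sigma$ of polynomially many values of $s$ such that, over each complementary interval, the components of $Y$ and $Y'$ are *bands*

$$\{(s,t):\ b_-(s)\le t\le b_+(s)\},$$

where $b_-\le b_+$ are continuous on the whole interval. Call a band of $Y'$ *relevant* if it contains a band of $Y$.

A closed interval $J$ is *good* if it misses $\Sigma$ and every relevant band over $J$ contains the graph of an affine function on $J$. By (A), we can test this and find the functions. Start with an interval containing all $s$-values of $Y'$, and bisect until every interval is good or has length at most $\rho$. There are polynomially many levels.

*Each level has only polynomially many intervals that are not good.* If $P$ is parallel to $\omega$, every interval missing $\Sigma$ is good, by translation along $\omega$.

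Otherwise $H=\varphi-P+R\omega$ is a rational hyperplane. Each $\theta\in H$ has a unique expression $\omega x+\varphi-m$ with $m\in P$, and $\theta\mapsto m$ is affine. Apply Lemma 2.2 to $2\pi H$, with $N$ polynomially bounded and $2^{-N}\le\delta/2$, and project its paths. Every point of $Y$ is then joined, inside $Z(z+3\delta/4)\cap P$, to one of $O(1)$ terminals. The number of links is at most a polynomial $\Lambda$.

Add the $s$-values of the terminals to $\Sigma$. At one level, at most two intervals contain each of these points. Let $I$ be a complementary interval, and fix a relevant band over $I$.

Suppose that $2\Lambda$ intervals of this level lie in $I$ and fail the test for this band. Choose a point of $Y$ in the band with $\Lambda$ failing intervals on each side. Its path to a terminal must leave the strip over $I$. Until then it lies in $W$, hence in $Y'$ by (3.4), and hence in the same band. It crosses all $\Lambda$ failing intervals on one side. No single link can cross one of them, so the path has a vertex over the interior of each. It has at most $\Lambda-1$ interior vertices, a contradiction. This proves the claim.

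*The polygons.* For a good $J$ and a relevant band, let $l$ be the affine function found. Take the parallelogram $\{s\in J,\ |t-l(s)|\le\rho\}$. For $i\ge0$, the set

$$\{s\in J:\ 2^i\rho\le b_+(s)-l(s)\le2^{i+1}\rho\}$$

consists of polynomially many closed intervals $J'$, and only polynomially many $i$ occur. For each $J'$ take

$$K=\{s\in J',\ 0\le t-l(s)\le2^i\rho\}.$$

It lies in $Y'$, and $K+(K-K)$ covers the part of the band above $l$ over $J'$. Treat the part below $l$ in the same way.

For each remaining interval $J$, which has length at most $\rho$, take the rectangles $J\times T$, where $T$ ranges over the components of the projection of $Y\cap(J\times R)$ to the $t$-axis.

All these polygons lie within $\rho$ of $Y'$. Enlarge each by at most $\rho$ to make it rational. The covering property is preserved, and (3.4) completes the proof. ∎

### 3.3. COVERS OF THE OTHER SECTIONS

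For a polytope $K$, write $K^+=K+7(K-K)$.

LEMMA 3.2. *Let $E\subset R^4$ be a rational affine subspace on which $m_1$ is not constant. One can compute in polynomial time rational polytopes $K\subset E$, consisting of admissible points, such that the sets $K^+$ cover the integer points of $Z_z\cap E$.*

*Proof.* If $\dim E=1$, form $Y$ as above and round its component intervals outward. If $\dim E=2$, use Lemma 3.1.

*Dimension 3.* If $E$ is parallel to $\omega$, apply Lemma 3.1 to $E\cap\{m_1=M_0\}$ and sweep each polygon along $\omega$ up to $m_1=M_1$.

Otherwise $E$ meets the axis at one rational point $o$. We treat the side $h=m_1-o_1\ge0$; the other is symmetric. Let $h_0$ be the least nonnegative height for which $m_1$ is an integer in $[M_0,M_1]$. If there is none, there is nothing to cover. Put $h_i=h_0+2^{i-1}$ for $i\ge1$. Apply Lemma 3.1 to the polynomially many planes $P_i=E\cap\{h=h_i\}$ contained in $W$.

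Keep the polygons in $P_0$. For a polygon $K$ in $P_i$, $i\ge1$, take

$$\widehat K=\{o+s(p-o):\ p\in K,\ h_0/h_i\le s\le1\}.$$

Its points are admissible, because these contractions preserve $Z(z+\delta)$ and map $P_i$ into $W$.

An integer point of $Z_z\cap E$ on this side lies in $P_0$ or has $h_i\le h\le h_{i+1}$ for some $i\ge1$. In the latter case, star-shapedness lets us write it as $o+s(q-o)$, with $q\in Z_z\cap P_i$ and

$$1\le s\le h_{i+1}/h_i=2-h_0/h_i .$$

For one of the polygons, $q=p+v$ with $p\in K$ and $v\in K-K$. Our point equals $p+sv+(s-1)(p-o)$. The last summand lies in $\widehat K-\widehat K$, and $s\le2$. So the point lies in $\widehat K+3(\widehat K-\widehat K)$.

*Dimension 4.* For $|t|\le1/2$ we have $8t^2\le1-\cos2\pi t\le20t^2$. Choose a rational $r_j$ between $\min\{1/2,\sqrt{z/(8a_j)}\}$ and twice that number, and put $Q=\prod[-r_j,r_j]$. Then

$$Q/8\subset\{\theta\in B:\Phi(\theta)\le z\}\subset Q. \tag{3.5}$$

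Take $K=(\varphi+R\omega+Q/8)\cap W\subset Z_z$. Write a point of $Z_z$ as $p+v$, with $p$ on the axis and $v_1=0$. Both $p$ and $p+v/8$ lie in $K$, so $p+v\in K^+$. ∎

### 3.4. THE ALGORITHM AND ITS CONVERGENCE

**Algorithm 1: Search$(E)$ at level $z$**

*Step 1.* If $E$ has no integer point, return. If $m_1$ is constant on $E$, output that constant and return.

*Step 2.* Compute the polytopes of Lemma 3.2.

*Step 3.* Apply (B) to each polytope $K$. If an integer point $m$ is found, output $m_1$. Otherwise call Search on every hyperplane $\{w=i\}$ of $E$, with $i$ integral, that meets $K^+$.

THEOREM 3.3. *(Four terms.) For $k\le4$, an ε-global minimizer of (1.1) can be computed deterministically in time polynomial in $L$.*

*Proof.* Run Search$(R^4)$. The variation of $w$ on $K^+$ is 15 times its variation on $K$, so each polytope causes $O(1)$ calls. The recursion has depth at most four. Hence the number of calls, the lengths of their data and the total work are polynomial.

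Suppose that $\min_Df\le z$, and fix an integer point $m^*\in Z_z$. Whenever $m^*\in E$ and Step 2 is reached, some $K^+$ contains $m^*$. Step 3 then finds an admissible integer point or makes a call whose subspace contains $m^*$. Thus some output is the first coordinate of an admissible integer point.

For each output $M$, perform a local search with accuracy $\delta$ on the feasible points with $|\omega_1x+\varphi_1-M|\le1$. By (3.3), one search finds a value at most $z+(2+2\pi\sum a_j)\delta$.

Choose $\delta$ so that this error and the errors of evaluating $f$ total at most $\epsilon/4$. For any $z$ we then either find a feasible point of value at most $z+\epsilon/4$, or conclude that $\min_Df>z$. Bisection on $z\in[0,2\sum a_j]$, down to length $\epsilon/4$, completes the proof. ∎

### 3.5. SEVERAL VARIABLES

THEOREM 3.4. *Fix $n$. Let $f(x)=\sum_{j=1}^ka_j\cos(\omega_j^Tx+\varphi_j)$ have rational data, with the $\omega_j$ spanning $R^n$. If $k\le n+3$, an ε-global minimizer over $R^n$ can be computed in polynomial time.*

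*Proof.* Rescale $x$ by $2\pi$, round the phases, and replace zero amplitudes by sufficiently small positive ones. We may assume $k=n+3$ and $f(x)=\Phi(\Omega x+\varphi)$, where $\Omega$ is rational of rank $n$. Let $V$ be its range. The Hermite normal form gives a three-dimensional rational subspace $E_0$ with

$$\mathbb Z^k=(\mathbb Z^k\cap V)\oplus(\mathbb Z^k\cap E_0).$$

Define $Z(z)$ by (3.2) with $x\in R^n$, and omit the constraint $W$. This set is invariant under $V$. Hence $\min f\le z$ exactly when the compact set $Z(z)\cap E_0$ contains an integer point.

The required covers exist for every rational affine $E\subset E_0$ of positive dimension. Lines are treated as before. For a plane $P$, the set $\varphi-P+V$ is a hyperplane, so the proof of Lemma 3.1 applies. For $E_0$, (3.5) holds with $4k$ in place of 8. Take the projection of $\varphi+Q/(4k)$ to $E_0$ along $V$, and replace 7 by $4k$ in the definition of $K^+$.

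Run the search from $E_0$. Step 1 now returns if $E$ has no integer point, and otherwise stops only when $E$ is a single point. Output whole integer vectors. For each output $m$, use (A) to minimize a polynomial approximation of $f$ on the polytope $\{x:\Omega x+\varphi-m\in2B\}$. The proof of Theorem 3.3 then applies. Finally undo the rescaling and round. ∎

## 4. Five Sinusoids

With five terms, a plane of integer variables imposes two linear conditions on the phases. Thin curved valleys can then occur, and a parabolic one can encode a congruence.

Manders and Adleman [9] proved that the following problem is NP-complete: given positive integers $a,b,c$ in binary, is there an integer $U$ with

$$0\le U\le c,\qquad U^2\equiv a\pmod b\,? \tag{4.1}$$

THEOREM 4.1. *(Five terms.) Computing an ε-global minimizer of (1.1) is NP-hard for $k=5$, even with integer amplitudes and frequencies, zero phases, interval $[0,4]$ and $\epsilon=1$. For each fixed $n$, the problem of Theorem 3.4 is NP-hard with $k=n+4$.*

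*Proof.* Let $p$ be the least odd integer above $Cbc^3$, where $C$ is a large absolute constant. Put $q=p^5+2$. Then $p,q$ are odd and coprime. Choose an integer $\alpha$ within 1 of $q/\pi$, and a rational $\beta$ with

$$\beta\equiv\frac q2+\frac{2a}b\pmod2,\qquad \Big|\beta-\frac{2(1+2/b)p^2}{\pi^2}\Big|\le2 .$$

In particular $0<\beta<p^2-1$. With $d=4b(c+1)$, define

$$G(x)=\alpha\cos px-\beta\cos qx,\qquad g(x)=p^2\sin^2qx+d^2G(x)^2 .$$

Compute an integer bound $\Gamma\ge\max|g'|$ of polynomial length, and put

$$f(x)=g(x)+\Gamma^2\sin^2(pqx). \tag{4.2}$$

The number $d\beta$ is an integer. Thus $2f$ is a constant plus an integer combination of five cosines, with frequencies

$$2p,\quad 2q,\quad q-p,\quad q+p,\quad 2pq .$$

It has period $\pi$, so its minimum on $[0,4]$ is its minimum on $R$.

*Reduction to a grid.* On the grid $x=\pi m/(pq)$, $m\in\mathbb Z$, we have $f=g$. If $x$ is at distance $\tau$ from its nearest grid point $x'$, then $\sin^2(pqx)\ge\tau^2$. Hence

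$$f(x)\ge g(x')-\Gamma\tau+\Gamma^2\tau^2\ge g(x')-\tfrac14. \tag{4.3}$$

The function $g$ is even and has period $\pi$. Replacing $m$ by $m+pq$ or $-m$ as needed, we may assume

$$m\equiv U\pmod{2p},\quad |U|<p/2,\qquad m\equiv V\pmod{2q},\quad 0\le V\le q .$$

By the Chinese remainder theorem, exactly the pairs with $U\equiv V\pmod2$ occur. Put $y=q/2-V$. At the corresponding grid point,

$$G=\alpha\sin(\pi y/q)-\beta\cos(\pi U/p).$$

For $|U|\le c$ and $|y|\le2p^2$, Taylor expansion gives

$$\begin{aligned}G&=y-\beta+(1+2/b)U^2+O(c^4/p^2)\\&=\Big(\frac q2+\frac{2a}b-\beta\Big)+(U^2-V)+\frac{2(U^2-a)}b+O(c^4/p^2).\end{aligned} \tag{4.4}$$

The implied constant is absolute. The first two terms in the last line are even integers.

*Suppose (4.1) has a solution $U$.* Choose $V$ so that the main part of (4.4) vanishes. This $V$ has the parity of $U$, and $y=\beta-(1+2/b)U^2$ satisfies $|y|\le2p^2$. For large $C$ we have $d|G|\le1$, so

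$$\min f\le\pi^2c^2+1. \tag{4.5}$$

*Suppose (4.1) has no solution.* There are three kinds of grid points.

1. If $|U|>c$, then $g\ge p^2\sin^2(\pi(c+1)/p)\ge\pi^2(c+1)^2-1$.
2. If $|U|\le c$ and $|y|\le2p^2$, the main part of (4.4) is a nonzero multiple of $2/b$. Hence $|G|\ge1/b$.
3. If $|y|>2p^2$, then $|G|\ge2\alpha|y|/q-\beta\ge1$.

In the last two cases $g\ge16(c+1)^2$. By (4.3),

$$\min f\ge\pi^2(c+1)^2-2. \tag{4.6}$$

The bounds (4.5) and (4.6) differ by more than 26. Evaluating $f$ at a 1-global minimizer of $2f$ therefore decides (4.1).

For $n$ variables, use $2f(x_1)+\cos x_2+\dots+\cos x_n$. ∎

These results also locate the dimension at which the conservative linear systems considered in [4] become hard to optimize.

COROLLARY 4.2. *Given a rational skew-symmetric matrix $M$, rational vectors $v,y$ and positive rationals $T,\epsilon$, consider ε-global minimization of $v^Te^{tM}y$ over $0\le t\le T$. This takes polynomial time if $M$ has order at most 9, and is NP-hard for order 10.*

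*Proof.* For order at most 9, the objective is a constant plus at most four sinusoids. Their frequencies and their sine and cosine coefficients are algebraic numbers computable by (A). Round the data and apply Theorem 3.3. Conversely, five rotation blocks of order two realize the cosine sum of Theorem 4.1. ∎

## 5. An LLBF Algorithm for Any Fixed Number of Sinusoids

### 5.1. ALGORITHM DEVELOPMENT

We now apply the vertex-matching LLBF's of [15] to boxes of phases. One such box accounts for all periods at once. Fix $k$; constants may depend on it.

Let $a_j>0$ be the amplitudes of the given instance, and let $A=\max a_j$. After rounding the frequencies as in Section 3.1, write

$$f(x)=F_c(\omega x),\qquad F_c(\theta)=\sum_j\operatorname{Re}\big(c_je^{2\pi i\theta_j}\big),$$

with $\omega$ rational. We allow any complex amplitudes with $|c_j|\le2a_j$, and the same rounding serves for all of them. Let $S=\{\omega x\bmod1:x_0\le x\le x_1\}$.

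At level $\nu=0,1,\dots$ put $\delta=4^{-\nu}A$. Let $w_j$ be the largest of $1,\frac12,\frac14,\dots$ with $a_jw_j^2\le\delta$. Divide the torus into closed grid boxes with sides $w_j$. Each box has at most $2^k$ children at the next level.

For a box $Q$ with lower vertex $\theta^Q$, Taylor's formula shows that

$$l_Q(\theta)=F_c(\theta^Q)+\sum_j\big(\partial_jF_c(\theta^Q)-4\pi^2a_jw_j\big)(\theta_j-\theta^Q_j) \tag{5.1}$$

is an LLBF with error at most $8\pi^2k\delta$. Round it downward on $Q$, by at most $\delta$, to a rational affine function. Minimizing this function subject to

$$\omega x-m\in Q,\qquad m\in\mathbb Z^k,\qquad x_0\le x\le x_1$$

takes polynomial time by (B). If the program is feasible, its value $\alpha_Q$ and solution $x_Q$ satisfy

$$\alpha_Q\le\min_{S\cap Q}F_c\le f(x_Q)\le\alpha_Q+80k\delta. \tag{5.2}$$

**Algorithm 2: Covering the phases**

*Step 1.* Start at level 0 with the whole torus.

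*Step 2.* Solve the program for every current box, and discard the infeasible boxes.

*Step 3.* Let $\alpha$ be the least $\alpha_Q$. Keep the boxes with $\alpha_Q\le\alpha+80k\delta$.

*Step 4.* If $160k\delta\le\epsilon/2$, output $x_Q$ for a kept box and stop. Otherwise pass to the children of the kept boxes and go to Step 2.

### 5.2. CONVERGENCE

The second bound below is a smoothed bound in the sense of Spielman and Teng [14]. Beier and Vöcking [3] used the related principle that a random linear objective isolates its optimizer.

THEOREM 5.1. *Fix $k$. Algorithm 2 finds an ε-global minimizer in time $(1+A/\epsilon)^{k/2}L^{O(1)}$.*

*Suppose each complex amplitude of an arbitrary instance is multiplied by $1+\sigma\xi_j$, where $0<\sigma\le1$ and the $\xi_j$ are independent and uniform in the unit disc. If the perturbed amplitudes can be read to any requested precision, the perturbed instance is solved in expected time $\sigma^{-2k}L^{O(1)}$.*

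*Proof.* By (5.2), a box containing a global minimizer is kept at every level. Thus $\alpha\le\min f$, and every kept box satisfies

$$f(x_Q)\le\min f+160k\delta .$$

This proves correctness. There are $O(L)$ levels, and level $\nu$ has at most $2^{\nu k}$ boxes. The first time bound follows. Only polynomially many digits of the amplitudes are used.

For the second bound, fix a level. Let $E_Q$ be the set of amplitude vectors $c$, with $|c_j|\le2a_j$, for which $S\cap Q$ contains a point of value at most $\min_SF_c+160k\delta$. The box $Q$ can be kept only if $c\in E_Q$.

Translate $E_Q$ by the map $c_j'=c_j-a_je^{-2\pi i\theta_j^Q}$. Up to an additive constant, $F_{c'}=F_c+D_Q$, where

$$D_Q(\theta)=\sum_ja_j\big(1-\cos2\pi(\theta_j-\theta^Q_j)\big).$$

On $Q$ we have $D_Q\le20k\delta$. So if $c\in E_Q$, every minimizer $\theta'$ of $F_{c'}$ on $S$ satisfies $D_Q(\theta')\le180k\delta$.

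When $w_j<1$ we have $\delta<4a_jw_j^2$, and hence $\theta^Q_j$ is within $O(w_j)$ of $\theta'_j$ modulo one. When $w_j=1$ there is only one choice of $\theta^Q_j$. A given $c'$ therefore lies in $O(1)$ of the translated sets.

All these sets lie in the product of discs of radii $3a_j$. Consequently

$$\sum_Q\operatorname{vol}(E_Q)=O\Big(\prod_ja_j^2\Big).$$

The density of the perturbed amplitudes is at most $\prod_j(\pi\sigma^2a_j^2)^{-1}$. The expected number of boxes kept at each level is thus $O(\sigma^{-2k})$. ∎

## 6. Discussion

Unless P = NP, four is exactly the largest number of sinusoids for which ε-global minimization on an interval always takes polynomial time. The reason is geometric. With four terms, the planar subproblems impose one linear condition on the phases, and their valleys can be followed by polynomially many segments. With five terms, a valley can follow a parabola closely enough to test a quadratic congruence.

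Theorem 5.1 shows that, for fixed $k$, hardness requires a superpolynomial ratio $A/\epsilon$, and that it disappears in expectation under inverse-polynomial relative noise. Vertex-matching LLBF's are therefore efficient on perturbed instances once they are applied to the phases.

The results are theoretical. The degree of the polynomial in Theorem 3.3 has not been optimized, and no numerical tests are reported. The algorithms do not decide exact equality between the minimum and a given number. Theorem 3.4 concerns all of $R^n$; the threshold on boxes with $n\ge2$ is not determined here.
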